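# On the Optimality of Exhaustive Search for Multi-Agent Pathfinding on Directed Graphs under ETH and SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvability of multi-agent pathfinding on directed graphs is NP-complete. For $k$ agents on $n$ vertices, it can be decided by searching at most $\min(n^k,n!)$ states. We show that, under standard hypotheses, neither bound can be improved substantially, even on acyclic digraphs. Under the Strong Exponential Time Hypothesis, no algorithm runs in time $n^{(1-\varepsilon)k+O(1)}$ for any $\varepsilon>0$, even if $k\le(\log n)^8$. Under the Exponential Time Hypothesis, no algorithm runs in time $n^{o(n)}$ or in time $2^{o(k^{8/7})}n^{O(1)}$.

## 1 Introduction

In multi-agent pathfinding on directed graphs (*diMAPF*), agents move along the arcs of a digraph, at most one to a vertex, and we ask whether all of them can reach their destinations. Figure 1 shows a small instance.

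```
              v3
            ↗    ↘
   v1 → v2          v5 → v6
            ↘    ↗
              v4
```
*Figure 1: Agent $X$ has to go from $v_2$ to $v_5$, and agent $C$ from $v_1$ to $v_6$.*

Neither agent can complete its trip before the other starts. Instead, $X$ has to wait on $v_3$ or $v_4$ while $C$ passes through the other vertex. Thus $X$ stores one bit, and $C$ reads it. An agent on $n$ vertices could in principle store $\log n$ bits, which is why breadth-first search may face about $n^k$ states. Does every algorithm have to pay for all of these bits?

On undirected graphs it does not, since Kornhauser et al. [12] decide solvability in polynomial time. Nebel [14] proved that diMAPF is NP-hard already on acyclic digraphs (DAGs). He later showed that it is NP-complete in general and polynomial on strongly connected digraphs [15]. His reduction turns $N$ variables and $M$ clauses into $\Theta(NM)$ vertices and agents. Under the Exponential Time Hypothesis (ETH), it therefore excludes the running times $2^{o(\sqrt n)}$ and $2^{o(\sqrt k)}n^{O(1)}$.

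More is known for optimization variants. Geft and Halperin [8] exclude $2^{o(n)}$ and $2^{o(k)}$ under ETH for minimizing total distance on grids, and remark that NP-hardness persists if agents move only down and right. They also note the lack of a matching single-exponential algorithm. Fioravantes et al. [7] show that minimizing makespan is W[1]-hard in $k$. For propositional planning, Bäckström and Jonsson [2] give closely matching upper and conditional lower bounds. We know of no earlier lower bound for diMAPF that is superexponential in $n$ or $k$.

We close the gap to exhaustive search in both parameters. Under the Strong Exponential Time Hypothesis (SETH), the exponent in $n^k$ is optimal, including its leading constant (Theorem 1). Under ETH, the bound $n!$ is optimal up to a constant factor in the exponent (Theorem 7). Both results hold on DAGs, where no plan has more than $kn$ moves.

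Our constructions borrow several ideas. Testing a clause by letting an agent pass where no variable agent waits is from Nebel [14]. Forcing paths by directions in convex position goes back to Behrend [3], and is used in the form we need by Hesse [9], Coppersmith and Elkin [5], and Abboud and Bodwin [1]. Stored values that can drift in only one direction occur in the reductions of Lokshtanov et al. [13]. We stop the drift with Berger's codes [4]. Packing logarithmically many variables into one object to obtain an $n^{\Omega(n)}$ bound follows Cygan et al. [6].

## 2 Notation and Terminology

We write $[m]=\{1,\dots,m\}$, and logarithms are binary. A *word* is an element of $\{0,1\}^w$. Words are ordered lexicographically, position 1 being the most significant.

A *diMAPF instance* consists of a digraph with $n$ vertices, a set of $k$ agents, and injective maps $s$ and $t$ that give each agent a *start* and a *destination*. A *move* takes one agent along an arc to an unoccupied vertex. A *plan* is a sequence of moves leading from $s$ to $t$, and the instance is *solvable* if it has a plan.

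In a plan on a DAG, an agent that reaches its destination stays there. Cyclic rotations are impossible on a DAG, and parallel moves can be serialized. Our lower bounds therefore also hold when such moves are allowed.

A $q$-CNF formula has at most $q$ literals per clause. *ETH* states that for some $c>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{cN})$. *SETH* states that for no $\varepsilon>0$ can $q$-CNF satisfiability be decided in time $O(2^{(1-\varepsilon)N})$ for every $q$ [10].

A *$(q,\Delta)$-formula* is a $q$-CNF formula in which each variable occurs at most $\Delta$ times. We assume that no clause is empty or contains a variable twice.

The *Sparsification Lemma* [11] states that for all $q$ and $\delta>0$ there is a $C$ such that any $q$-CNF formula can be rewritten, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ $q$-CNF formulas on the same variables, each with at most $CN$ clauses. We use two standard consequences.

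* **(F1)** For all $q$ and $\delta>0$ there is a $\Delta$ such that $q$-CNF satisfiability reduces, in time $2^{2\delta N}N^{O(1)}$, to at most $2^{2\delta N}$ $(q,\Delta)$-formulas with $N$ variables. To see this, sparsify and then branch on the at most $\delta N$ variables with more than $qC/\delta$ occurrences.
* **(F2)** Under ETH, satisfiability of $(3,3)$-formulas cannot be decided in time $2^{o(N)}$, whether $N$ counts variables or literal occurrences. To see this, sparsify and then replace the occurrences of each variable by copies linked in a cycle of implications [16].

## 3 A Lower Bound in the Number of Agents

To reach the exponent $k$, almost every agent has to store almost $\log n$ variables. Only a small fraction of the agents is then left to test the clauses, so each of them must test many. At the same time, the storing agents must not be able to change their values or to use the paths of the testing agents.

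**Theorem 1.** *The following holds even for DAGs with $k\le(\log n)^8$.*

1. *Under SETH, diMAPF cannot be decided in time $n^{(1-\varepsilon)k+O(1)}$ for any $\varepsilon>0$.*
2. *Under ETH, diMAPF cannot be decided in time $2^{o(k^{8/7})}n^{O(1)}$.*

The proof uses three gadgets. The *clock* opens designated vertices for limited periods. The *evaluator* stores words and tests clauses on their bits. The *guards* keep the stored words from changing.

### The clock

A *timed instance* is a diMAPF instance on a DAG together with a number $T$ and a set of vertices called *gates*. No gate is a start or a destination, and each gate $g$ has a number $\tau(g)\in[T]$. A *timed plan* is a plan divided into $T$ consecutive, possibly empty *phases*, such that every move into or out of a gate $g$ lies in phase $\tau(g)$. We say that $g$ is *open* in this phase.

**Lemma 2.** *From a timed instance with $G$ gates, one can compute in polynomial time a diMAPF instance on a DAG that has $O(T+G)$ additional vertices and agents and is solvable if and only if a timed plan exists.*

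*Proof.* For each gate $g$, add an *opener* $o_g$ with start $g$ and a *closer* $c_g$ with destination $g$. Add *clock agents* $e_0,\dots,e_T$. All other starts and destinations of these agents are new vertices, and each of these agents gets an arc from its start to its destination. For each pair $(u,u')$ of one of the forms
$$(e_{\tau-1},e_\tau),\qquad (e_{\tau(g)-1},o_g),\qquad (c_g,e_{\tau(g)}),$$
add a *courier* $z$ with a new start, a new destination, and arcs $s(z)\to s(u)\to t(u')\to t(z)$.

The vertices fall into five classes:

1. starts of couriers;
2. starts of clock agents and closers;
3. original vertices;
4. destinations of clock agents and openers;
5. destinations of couriers.

Every new arc leads to a later class. So the digraph is acyclic, and in a plan the original agents stay on original vertices.

Each new agent has only one path to its destination. The start of a clock agent has successors only in class 4, and its destination has predecessors only in class 2. This settles the clock agents, and also the couriers, since every pair contains a clock agent. For openers and closers, note that $g$ is the only original vertex adjacent to $t(o_g)$ or $s(c_g)$.

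The courier of $(u,u')$ can enter $s(u)$ only after $u$ has moved, and must leave $t(u')$ before $u'$ moves. Hence $u$ moves before $u'$. So the clock agents move in order, and original agents can use $g$ only between the moves of $e_{\tau(g)-1}$ and $e_{\tau(g)}$. Cutting the plan at the moves of $e_1,\dots,e_{T-1}$ and omitting the new agents gives a timed plan.

Conversely, take a timed plan. For $\tau=0,\dots,T$, insert between phases $\tau$ and $\tau+1$ the moves of the closers of phase $\tau$, then that of $e_\tau$, and then those of the openers of phase $\tau+1$. Let the courier of $(u,u')$ make its whole trip directly after $u$ has moved. This gives a plan for the new instance. ∎

### The evaluator

An evaluator has a word length $w$, a number $L$ of *layers*, a parameter $\lambda$, and a set of *tracks*. In layer $r$, track $a$ *exposes* a position $e(a,r)\in[w]$ and has a *depth* in $[\lambda]$. We require that in each layer at most $\lambda^6/2$ tracks have the same depth.

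Track $a$ has a vertex $v(a,r,x)$ for each layer $r$ and word $x$, with arcs $v(a,r,x)\to v(a,r+1,x)$ for $r<L$. For $\beta\in\{0,1\}$, the vertices $v(a,r,x)$ with $x_{e(a,r)}=\beta$ are joined into a directed path, in increasing order of $x$. This path is the *segment* $Q(a,r,\beta)$. It has the depth of track $a$ in layer $r$.

For $y\in[\lambda^2]\times[\lambda^3]$ and $i\in[\lambda]$, the *route* $(y,i)$ is the sequence of *stations*
$$\bigl(\ell,\;y+\ell\cdot(i,i^2)\bigr),\qquad \ell=0,\dots,\lambda .$$
We call $\ell$ the *level* of the station. There are $\lambda^6$ routes. There are $O(\lambda^6)$ stations, as they all lie in $\{0,\dots,\lambda\}\times[2\lambda^2]\times[2\lambda^3]$. The $\ell$-th *leg* of a route is the pair of its stations of levels $\ell-1$ and $\ell$. A leg determines its route.

For each layer and each station $z$ of level $1,\dots,\lambda-1$, the evaluator contains a *room*, which is a set of as many vertices as there are routes through $z$. An evaluator with $m$ tracks thus has
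$$O\bigl(L(m2^w+\lambda^7)\bigr)\tag{1}$$
vertices.

**Inspections.** A *test* is a non-empty set of segments of one layer and one depth. An *inspection* of layer $r$ is given by a collection of pairwise disjoint tests in that layer. It occupies $\lambda$ consecutive phases and adds the following.

* Each route gets an agent, its *inspector*, with a new start and a new destination. For this inspection, the room of a station of level 0 consists of the starts of the inspectors whose routes begin there. Likewise, the destinations form the rooms of level $\lambda$.
* Each station of level $\ell\ge1$ gets a new *in-gate*, open in the $\ell$-th phase of the inspection, with arcs to all vertices of its room in layer $r$.
* Each station of level $\ell<\lambda$ gets a new *out-gate*, open in the $(\ell+1)$-th phase, with arcs from all vertices of its room in layer $r$.
* The at most $\lambda^6$ tests of depth $\ell$ are assigned to distinct $\ell$-th legs. If a leg $(z,z')$ has a test, then each segment of the test gets an arc from the out-gate of $z$ to its first vertex, and an arc from its last vertex to the in-gate of $z'$. If the leg has no test, a single arc leads from that out-gate to that in-gate.

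An inspection adds $O(\lambda^6)$ vertices and agents, although it can contain $\lambda^7$ tests.

Any number of inspections leaves the digraph acyclic. No arc leads to an earlier layer. Within a layer, all arcs respect the following order: rooms of level 0, out-gates of level 0, segments of depth 1, in-gates of level 1, rooms of level 1, and so on.

Agents of a timed instance that are not inspectors are called *data agents*. All our timed instances have the following properties, which Lemmas 3 and 4 assume.

* Different inspections occupy disjoint sets of phases.
* Each arc between an evaluator, including its inspections, and the rest of the digraph enters some $v(a,1,x)$ or leaves some $v(a,L,x)$. No path leaves an evaluator and returns to it.
* Data agents start on tracks or outside the evaluators.

**Lemma 3.**

1. *In a timed plan, for each test of each inspection, some inspector traverses a whole segment of the test during that inspection.*
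2. *In a timed plan, no data agent enters a room or a gate of an inspection.*
3. *Suppose that when an inspection begins, its inspectors are on their starts, its other rooms are empty, and each of its tests has an unoccupied segment. Then its inspectors can reach their destinations during the inspection while no other agent moves.*

*Proof.* (1) The first and the last move of an inspector involve gates of its own inspection. So it moves only during that inspection and uses no gate of another one. It cannot leave its layer, because it could not return. Each segment is attached to at most one leg of the inspection. Hence the inspector goes from room to room along legs, and it traverses a segment of the test whenever the leg has one.

Let its route be $(y,i)$, and let the $\ell$-th leg that it actually takes have displacement $(i_\ell,i_\ell^2)$. Since it reaches its destination, $\sum_\ell i_\ell=\lambda i$ and $\sum_\ell i_\ell^2=\lambda i^2$. Therefore $\sum_\ell(i_\ell-i)^2=0$. So every inspector follows its own route, and every leg is taken.

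(2) At the end of the $\ell$-th phase of an inspection, each of its inspectors has passed its in-gate of level $\ell$ and has not entered the following out-gate. The inspectors therefore fill all rooms of level $\ell$.

Any other agent that enters an in-gate of level $\ell$ of this inspection must move on into the room in that same phase. It cannot leave the room in this phase, since no out-gate of the room is open. The room would thus be overfull. So data agents never enter in-gates, and without doing so they cannot reach rooms or out-gates.

(3) In the $\ell$-th phase, move the inspectors one at a time along their $\ell$-th legs, using unoccupied segments. ∎

**Runs and programs.** A *run* on track $a$ is a sequence of words $x^0\le x^1\le\dots\le x^L$ in which $x^{r-1}$ and $x^r$ agree in position $e(a,r)$. Their common bit is the bit *shown* in layer $r$.

By Lemma 3(2), a data agent never changes tracks inside an evaluator. If it visits all layers, it defines a run: its first and last vertices in layer $r$ are $v(a,r,x^{r-1})$ and $v(a,r,x^r)$.

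A *program* assigns to each layer a set of clauses whose variables are tracks. No track may occur twice in a layer, and the tracks of a clause must have equal depth in that layer. A family of runs *satisfies* the program if, in every layer, the bits shown satisfy the clauses.

The *check* $C_r$ is the inspection of layer $r$ with one test per clause. This test contains $Q(a,r,0)$ for each literal $a$ of the clause and $Q(a,r,1)$ for each literal $\neg a$. A *sweep* of layer $r$ is an inspection in which every segment of the layer forms a test by itself. A *session* for the program is the sequence of inspections
$$C_1,\;F_2,\,B_1,\,C_2,\;F_3,\,B_2,\,C_3,\;\dots,\;F_L,\,B_{L-1},\,C_L,$$
where $F_r$ and $B_r$ are both sweeps of layer $r$. The former runs in front of the data agents and the latter behind them. A session adds $O(L\lambda^6)$ vertices, agents, and phases.

**Lemma 4.** *Consider a session, and let $A$ be a set of tracks that includes all tracks occurring in its program.*

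1. *Suppose that in a timed plan we can choose, for each $a\in A$, a data agent that visits all layers and is on track $a$ throughout the session. Then the runs of these agents satisfy the program.*
2. *Let runs $(x_a^r)$ for $a\in A$ satisfy the program. Suppose that the session begins with a data agent on $v(a,1,x_a^0)$ for each $a\in A$, and with the tracks and the rooms of levels $1,\dots,\lambda-1$ otherwise empty. Then it can be carried out so that these agents end on $v(a,L,x_a^L)$ and its inspectors end on their destinations.*

*Proof.* (1) Agents cannot overtake each other on a segment. So no data agent stays, for a whole inspection, on a segment that an inspector traverses during that inspection. During the session, a chosen agent can leave a segment only by advancing to the next layer. By Lemma 3(1), if it is in a layer $\ge r$ when a sweep of layer $r$ begins, then it is in a layer $\ge r+1$ when the sweep ends.

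Applying this to $B_1,\dots,B_{r-1}$ shows that the agent is in a layer $\ge r$ when $C_r$ begins. If it were in a layer $\ge r+1$ when $C_r$ ends, then $F_{r+1},\dots,F_L$ would drive it beyond layer $L$, although it stays on its track. Hence it spends all of $C_r$ in layer $r$, on the segment of the bit that it shows.

For each clause of layer $r$, an inspector traverses the segment that falsifies one of its literals. The chosen agent of that track is on the other segment, so the literal is true.

(2) Let the agent of track $a$ wait on $v(a,r,x_a^{r-1})$ during $C_r$ and $F_{r+1}$. At the end of $F_{r+1}$, it walks to $v(a,r,x_a^r)$ and then to $v(a,r+1,x_a^r)$. At the end of $C_L$, it walks to $v(a,L,x_a^L)$. Every sweep then finds its layer free of data agents, and every test of a check has an unoccupied segment. So Lemma 3(3) applies throughout. ∎

### The guards

A run may still increase from layer to layer. To prevent this, we group tracks into *bundles* of size $b$. We also fix a *code* $K\subsetneq\{0,1\}^b$ in which no two distinct members are comparable componentwise.

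A *guard for position $i$* is a sequence of consecutive layers, one for each $u\notin K$. In these layers all tracks expose position $i$. In the layer of $u$, each bundle has the clause saying that its tracks do not show $u$.

**Lemma 5.** *Suppose that the runs of a bundle satisfy guards for positions $1,\dots,w$, in this order, and later guards for positions $w,\dots,1$. Then each of these runs is constant between the two guards for position $w$.*

*Proof.* Let $I_i$ be the stretch from the beginning of the first guard for $i$ to the end of the second, so that $I_1\supseteq\dots\supseteq I_w$. We show by induction that bit $i$ of each run is constant on $I_i$.

Bits $1,\dots,i-1$ are constant on $I_i$, and the run is lexicographically non-decreasing. So bit $i$ is non-decreasing on $I_i$. Within either guard for $i$ it is constant, because every layer exposes it, and the $i$-th bits of the bundle form a member of $K$. The two members obtained in this way are comparable, hence equal. ∎

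We use Berger's code [4]. A codeword consists of $p$ arbitrary *data bits*, followed by $\lceil\log(p+1)\rceil$ *check bits* that give the number of zeros among the data bits in binary. Suppose $u\le u'$ componentwise. Then $u'$ has at most as many data zeros as $u$, while its check bits encode at least as large a number. So the two numbers are equal, and $u=u'$.

### The reduction

**Proposition 6.** *Fix $q$, $\Delta$, and $\delta>0$. For large $N$, a $(q,\Delta)$-formula with $N$ variables can be transformed in time $2^{O(N^{1/8})}$ into a diMAPF instance on a DAG that is solvable if and only if the formula is satisfiable, and for which*
$$\log n=\Theta(N^{1/8}),\qquad k=\Theta(N^{7/8}),\qquad k\log n\le(1+\delta)^3N .$$

*Proof.* Choose $p$ with $\lceil\log(p+1)\rceil\le\delta p$, and let $b=p+\lceil\log(p+1)\rceil$. Let $w=\lceil\eta N^{1/8}\rceil$, where the constant $\eta>0$ is fixed below.

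*Tracks.* Greedily color the variables with $q\Delta$ colors so that variables sharing a clause get different colors. Cut each color class into groups of $w$ variables, padding the last group with dummy variables. Add dummy groups until the number of groups is divisible by $p$. Each group gets a *data track*, whose positions stand for its variables. Form bundles of $p$ data tracks and $b-p$ new check tracks. The number $m$ of tracks satisfies
$$N/w\le m\le(1+\delta)(N/w+q\Delta+p).$$

*Layers.* The variables of a clause lie on distinct tracks, and each clause shares a track with fewer than $q\Delta w$ other clauses. So the clauses can be split greedily into $q\Delta w$ classes, none of which uses a track twice. Each class becomes a *clause layer* containing its clauses. There, each track used by the class exposes the position of the relevant variable, and the other tracks expose position 1.

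The layers of the evaluator are, in order:

1. two layers without clauses, in which all tracks expose position $w$ and position $1$, respectively;
2. guards for positions $1,\dots,w$;
3. the clause layers;
4. guards for positions $w,\dots,1$;
5. two layers without clauses, in which all tracks expose position $1$ and position $w$, respectively.

Thus $L=O(w)$, with a constant independent of $\eta$.

*Depths.* Let $\lambda=\lceil(4m)^{1/7}\rceil$. In each layer, take the track sets of the clauses and the remaining single tracks one by one, and give each the currently least used depth. No depth receives more than $m/\lambda+\max(q,b)$ tracks, which is at most $\lambda^6/2$ for large $N$.

*The instance.* Take this evaluator with one session. For each track $a$, add a data agent with start $v(a,1,0^w)$ and destination $v(a,L,1^w)$. Then apply Lemma 2.

*Correctness.* In a timed plan, each data agent stays on its track. By Lemma 4(1), the runs satisfy the program. By Lemma 5, they are constant across the clause layers. The words of the data tracks in these layers therefore form a satisfying assignment.

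Conversely, a satisfying assignment gives a word for each data track. Applying Berger's code to each position gives words for the check tracks. A track with word $x$ uses the run
$$0^w,\quad x_10^{w-1},\quad x,\ \dots,\ x,\quad x_11^{w-1},\quad 1^w .$$
The positions exposed in the first two and last two layers make this a run. These runs satisfy the program, so Lemma 4(2) provides a timed plan.

*Size.* Including the agents added by Lemma 2,
$$k=m+O(L\lambda^6)=m\bigl(1+O(w/m^{1/7})\bigr),$$
with a constant independent of $\eta$. Now $w/m^{1/7}\le(w^8/N)^{1/7}$, which tends to $\eta^{8/7}$. So we can fix $\eta$ such that $k\le(1+\delta)m$ for large $N$.

By (1), we have $2^w\le n\le2^wN^{O(1)}$, and hence $\log n=(1+o(1))w$. The three claimed estimates follow. The construction takes time polynomial in $n$. ∎

*Proof of Theorem 1.* The instances of Proposition 6 have $k=O((\log n)^7)$, so $k\le(\log n)^8$ for large $N$.

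(1) Suppose that there is such an algorithm, where without loss of generality $\varepsilon<1$. Choose $\delta>0$ with $2\delta+(1-\varepsilon)(1+\delta)^3<1-\varepsilon/2$. For every $q$, (F1) and Proposition 6 then decide $q$-CNF satisfiability in time
$$2^{2\delta N}\cdot2^{(1-\varepsilon)(1+\delta)^3N+o(N)}=O\bigl(2^{(1-\varepsilon/2)N}\bigr),$$
contradicting SETH.

(2) Apply Proposition 6 to $(3,3)$-formulas. Since $k^{8/7}=\Theta(N)$ and $n=2^{o(N)}$, such an algorithm would contradict (F2). ∎

## 4 A Lower Bound in the Number of Vertices

The digraphs of the previous section are almost empty, so they leave open whether diMAPF can be decided in time $2^{O(n)}$. To exclude this, we have to fit a formula of size $N$ into $O(N/\log N)$ vertices. An agent that stores $\Theta(\log N)$ bits can then own only a constant number of vertices. We therefore let many agents use the same track in different sessions.

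**Theorem 7.** *Under ETH, diMAPF cannot be decided in time $n^{o(n)}$, even on DAGs.*

*Proof.* Take a $(3,3)$-formula with $N$ literal occurrences, where $N$ is large. Introduce one *bit* per occurrence, standing for the value of its variable. The bits of one variable form a *left block*, with the constraint that they are equal. The bits of one clause form a *right block*, with the constraint that they satisfy the clause. The formula is satisfiable if and only if all block constraints can be met.

Each bit lies in one block on each side. Number the bits of each block consecutively from 1, and call this number, which is at most 3, the *slot* of the bit on that side.

*Groups.* Let $\lambda=\lceil N^{1/9}\rceil$ and $w=\lfloor\log\lambda\rfloor$. On each side, divide the blocks into $\lambda^3$ *chunks* of at most $\lambda^6$ blocks. Name the chunks by the pairs $(\sigma,\ell)\in[\lambda^2]\times[\lambda]$.

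The *type* of a bit consists of its left chunk, left slot, right chunk, and right slot. Cut the bits of each type into *groups* of $w$ bits, padding the last group with dummies. There are at most $\lambda^9/w+9\lambda^6$ groups.

A given chunk and slot on one side account for at most $\lambda^6$ bits, of at most $3\lambda^3$ types. They therefore account for at most $h=\lfloor\lambda^6/w\rfloor+3\lambda^3$ groups.

Each group gets two data agents. The first is meant to carry the word of the group, and the second its complement. Let $m=O(\lambda^9/w)$ be the number of data agents.

*Evaluators.* We use a left and a right evaluator. For each $\ell\in[\lambda]$ and each slot $j\in[3]$, each evaluator has $h$ pairs of tracks *of slot $j$* that have depth $\ell$ in all layers. This is admissible, since $6h\le\lambda^6/2$ for large $N$. The pairs are the bundles, with code $K=\{01,10\}$.

Each evaluator has a *block layer* for every $(i_1,i_2,i_3)\in[w]^3$ and $u\in\{0,1\}^3$. In this layer, the tracks of slot $j$ expose position $i_j$. The left evaluator consists of guards for $1,\dots,w$ followed by the block layers. The right one consists of the block layers followed by guards for $w,\dots,1$. Both have $L=2w+8w^3$ layers.

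*Sessions.* Each evaluator has $\lambda^2$ sessions. Suppose that on one side a group belongs to chunk $(\sigma,\ell)$ and slot $j$. On that side it is assigned to session $\sigma$ and to a pair of tracks of depth $\ell$ and slot $j$, one track for each of its agents. By the choice of $h$, groups of the same session can be given distinct pairs.

The program of session $\sigma$ contains the guard clauses for the pairs assigned in that session. It also contains the following clauses for each block of the chunks $(\sigma,\cdot)$. Let the block have $c$ bits, lying at positions $i_1,\dots,i_c$ of their groups. For each $u\in\{0,1\}^c$ that violates its constraint, form the clause that excludes $u$ on the first tracks of these groups. Put this clause into the block layer indexed by $(i_1,\dots,i_c)$ and $u$, both padded with 1s to length 3.

This is a valid program. The tracks of a block clause have distinct slots and equal depth. In a given session and layer, a track exposes at most one bit of the formula. That bit belongs to only one block on this side, and that block contributes at most one clause to the layer. So no track occurs twice.

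Every session is preceded by its own *entry phase* and followed by its own *exit phase*. The sessions take place one after the other, all left sessions coming first.

*Connections.* Each data agent has a private start, a private destination, and two private gates.

* Its start leads to its first gate, which is open in the entry phase of its left session. This gate has arcs to all layer-1 vertices of its left track.
* All layer-$L$ vertices of its right track have arcs to its second gate, which is open in the exit phase of its right session. This gate leads to its destination.

The part between the evaluators depends on a function $\mu:\{0,1\}^w\to\{0,\dots,m\}$ with $\sum_x\mu(x)=m$. For each word $x$ there is a *store* of $\mu(x)$ vertices. For each $x$ and $\sigma$ there are two *transfer gates*.

* One is open in the exit phase of left session $\sigma$. It has arcs from $v(a,L,x)$ for all left tracks $a$, and arcs to all vertices of the store of $x$.
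* The other is open in the entry phase of right session $\sigma$. It has arcs from all vertices of the store of $x$, and arcs to $v(a,1,x)$ for all right tracks $a$.

The digraph is acyclic, and the properties assumed in Lemmas 3 and 4 hold. Let $I_\mu$ be the diMAPF instance obtained from it by Lemma 2. We claim that the formula is satisfiable if and only if some $I_\mu$ is solvable.

*From an assignment to a plan.* Give the first agent of each group the word of that group, with dummies set to 0, and give the second agent the complement. Let $\mu(x)$ be the number of agents with word $x$.

In the entry phase of its left session, an agent with word $x$ moves to $v(a,1,x)$ on its left track. The constant runs satisfy the program, so by Lemma 4(2) it reaches $v(a,L,x)$. In the exit phase it moves to the store of $x$, which has room for it. The tracks are then empty for the next session. The right sessions proceed in the same way and bring the agents from the stores to their destinations.

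*From a plan to an assignment.* Consider a timed plan for any $\mu$. A data agent enters its left track in the entry phase of its left session, and it can leave the evaluator only in an exit phase. So it is on that track throughout the session.

It leaves the right evaluator from its right track, in the exit phase of its right session. It can have entered only in an entry phase, and it cannot have changed tracks. So it is on its right track throughout that session.

By Lemma 4(1), the runs of the agents satisfy the programs of their sessions. Transfer gates and stores preserve the word, so the right run of an agent begins with the word that ends its left run. Together the two form one run through $2L$ layers.

The two agents of a group satisfy the guards for $1,\dots,w$ on the left and those for $w,\dots,1$ on the right. By Lemma 5, each of them has the same word in all block layers of both evaluators. The words of the first agents thus give each bit a single value, and these values meet all block constraints.

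*Size.* We have $2^w\le\lambda$ and $L=O(w^3)$. Including the vertices added by Lemma 2, the parts of $I_\mu$ have the following sizes.

| Part | Vertices |
|---|---|
| Evaluators, by (1) | $O(L(\lambda h2^w+\lambda^7))=O(w^3\lambda^8)$ |
| Sessions and their phases | $O(\lambda^2\cdot L\lambda^6)=O(w^3\lambda^8)$ |
| Transfer gates | $O(\lambda^3)$ |
| Private vertices and stores | $O(m)=O(\lambda^9/w)$ |

Hence $n=O(N/\log N)$. There are at most $(m+1)^{\lambda}=2^{o(N)}$ functions $\mu$, and each $I_\mu$ can be built in polynomial time. An algorithm with running time $n^{o(n)}$ would therefore decide the formula in time $2^{o(N)}$, contradicting (F2). ∎

## 5 Matching Upper Bounds

For comparison, we record the familiar cost of exhaustive search.

**Proposition 8.** *On arbitrary digraphs, diMAPF can be decided in time $\min(n^k,n!)\cdot n^{O(1)}$.*

*Proof.* There are $n!/(n-k)!\le\min(n^k,n!)$ placements of the agents, each with at most $kn$ successors. Apply breadth-first search. ∎

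Together with Theorem 1, this shows that under SETH the least $c$ for which diMAPF can be decided in time $n^{ck+O(1)}$ is $c=1$. Together with Theorem 7, it shows that under ETH the bound $2^{O(n\log n)}$ has the optimal order in the exponent. Both statements hold for DAGs and for general digraphs alike.

With Dijkstra's algorithm in place of breadth-first search, the same upper bound holds for minimizing total distance on undirected graphs with edge lengths. It is tight there as well.

**Corollary 9.** *Under the same hypotheses, the lower bounds of Theorems 1 and 7 hold for deciding whether a MAPF instance on an undirected graph with edge lengths in $[n]$ has a plan whose total distance is at most a given number.*

*Proof.* Given an instance on a DAG, identify its vertices with $1,\dots,n$ in topological order. Replace each arc $(u,v)$ by an edge of length $v-u$. Every plan has total distance at least $\sum_a(t(a)-s(a))$, where $a$ ranges over the agents. Equality holds exactly if all moves follow the original arcs. ∎

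## 6 Conclusion and Outlook

Plans on DAGs are short, which places the problem in NP [14]. Under ETH and SETH, this nevertheless allows no substantial worst-case improvement on searching the state space, whether that space is measured by $n!$ or by $n^k$. In particular, ETH rules out any algorithm with running time $2^{O(n)}$ or $k!\cdot n^{O(1)}$, such as dynamic programming over vertex sets or trying all priority orders of the agents with polynomial work for each.

Three questions remain. First, our digraphs have large degrees and many crossings, and we do not know whether the bounds persist on planar or bounded-degree DAGs. Second, Theorem 7 does not determine the constant in the exponent, so the exact cost of crowded instances is open. Third, the exponent $8/7$ in Theorem 1 comes from our particular system of routes, and we have no reason to believe that it is the best possible.
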